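# The Critical Width of a Residual Layer and the Conditioning of Its Worst Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual layer of width $n$ has $2^n$ linear regions. Riedi, Balestriero and Baraniuk bounded the condition number in a given region when the weights are small and Gaussian, and argued that skip connections keep the loss landscape from changing erratically between regions. We determine how far such a guarantee can be extended. For each weight variance $\sigma^2$ there is a sharp critical width $n_c$. Below it, the layer is injective and all regions simultaneously have bounded condition number. Above it, injectivity fails and some region has condition number at least $2^{n-n_c-o(n)}$. Asymptotically, $\sigma\sqrt{n_c}$ lies in $[0.548,0.726]$ for the absolute value activation and in $[0.73,0.851]$ for ReLU, where a typical region is still well conditioned. At He initialization the worst condition number is $2^{n+o(n)}$, and for absolute value we also find its exact growth rate on an interval of smaller variances. For absolute value and leaky-ReLU, a skip connection improves every region below the critical width and makes the worst region exponentially worse above it.

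**Keywords:** Residual Networks, Condition Number, Singular Values, Sharp Threshold, P-Matrices

## 1 Introduction

Skip connections appear in nearly every modern deep network, and a common explanation is that they keep Jacobians well conditioned. A network with piecewise-linear activations, however, has a different Jacobian in each of exponentially many regions. In this paper we ask when a skip connection controls all of them.

To fix notation, consider the residual layer
$$f(z)=z+\phi(Wz+b),\qquad \phi(t)=\max(t,\eta t),\qquad -1\le\eta<1 .$$
This covers absolute value ($\eta=-1$), ReLU ($\eta=0$) and leaky-ReLU ($0<\eta<1$). The $n\times n$ matrix $W$ has independent $N(0,\sigma^2)$ entries, and we call $g=\sigma\sqrt n$ the *gain*. He initialization [8] uses $g_{\rm He}=\sqrt{2/(1+\eta^2)}$.

In each region the Jacobian is ${\rm Id}+DW$, where the *pattern* $D$ is diagonal with entries $\eta$ or $1$. All $2^n$ patterns occur, because $W$ is almost surely invertible. Our subject is the worst condition number
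$$K_n=\max_D\ \kappa({\rm Id}+DW).$$

Riedi, Balestriero and Baraniuk [12] study the loss landscape through the matrix $({\rm Id}+DW)D'$, where $D'$ is the pattern of the preceding layer. Maximizing its condition number over both patterns gives $K_n$ up to a constant factor. (For ReLU they discard zero singular values, and the claim follows from interlacing.) In [12, Section 6] they bound this condition number for $g<1/\sqrt8$ in the case of absolute value, and prove that the skip connection improves it. Their pattern-independent bound for ReLU requires $g=O(1/n)$.

Standard arguments reach somewhat further. If $g<1/2$, then $\|W\|<1$ with high probability. This is the condition behind invertible ResNets [3], and it bounds $K_n$. For ReLU, positive definiteness of ${\rm Id}+(W+W^T)/2$ covers $g<1/\sqrt2$ [4, 5]. For ReLU and absolute value, a *typical* region stays well conditioned for all $g<g_{\rm He}$, by the bounds of Bai and Yin on matrix powers [2]. To our knowledge, the behavior of the worst region beyond the two sufficient conditions was not known.

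We reach three conclusions, each holding with probability tending to one as $\sigma\to0$.

First, there is a sharp threshold (Theorem 10). Let $n_c=n_c(\sigma,\eta)$ be the least width at which $f$ fails to be injective with probability at least $1/2$. At gains of order one,
$$K_n=O(1)\ \text{ if } n\le(1-\varepsilon)n_c,\qquad K_n\ge2^{\,n-n_c-o(n)}\ \text{ if } n\ge(1+\varepsilon)n_c .$$
Thus the guarantees of [12] extend to all regions up to the critical width, and no subexponential guarantee exists beyond it.

Second, the critical gain $g_c=\sigma\sqrt{n_c}$ lies strictly between the classical values (Theorems 14 and 15).

| Activation | Range in [12] | Classical sufficient condition | Limit points of $g_c$ | $g_{\rm He}$ |
|---|---|---|---|---|
| Absolute value | $g<1/\sqrt8$ | $g<1/2$ | in $[0.548,\,0.726]$ | $1$ |
| ReLU | $g=O(1/n)$ | $g<1/\sqrt2$ | in $[0.73,\,0.851]$ | $\sqrt2$ |

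The two intervals are disjoint. ReLU therefore tolerates larger weights than absolute value, which reverses the order suggested by the bounds in [12].

Third, we find exact growth rates (Theorems 13 and 16). For every activation, $K_n^{1/n}\to2$ when $g\ge g_{\rm He}$. For absolute value,
$$K_n^{1/n}\to\Lambda(g):=\frac2g\exp\Big(\frac{1-g^{-2}}2\Big)\qquad(0.726\le g\le1).\tag{1}$$
This range is nearly optimal, since the formula is false just below $1/\sqrt2\approx0.707$.

The closest earlier work concerns the worst square submatrix of a tall Gaussian matrix. Rademacher and Shu [11] showed that it is exponentially ill conditioned, and Shmalo [16] found the exact rate; see [7, 18] for refinements. We borrow from [16, 18] the idea of testing one row against many well-separated kernel vectors of the other rows. In that problem a typical submatrix is already nearly singular, and there is no threshold. Here the nearly singular patterns can be exponentially rare, and near $n_c$ we have no description of them. Our main tool, Theorem 8, needs none: it turns one nearly singular pattern into exponential ill-conditioning of any proportionally wider layer. Xie [17] recently determined a different injectivity threshold, namely the aspect ratio needed by a rectangular ReLU layer without a skip connection.

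Section 2 collects notation and known results. Section 3 shows that small singular values survive widening and can be made to vanish. Section 4 converts exact singularities into large condition numbers. Section 5 proves the threshold, and Section 6 treats the individual activations. Section 7 lists what remains open.

## 2 Background

### 2.1 Notation

**Matrices.** Singular values are ordered as $s_1\ge\dots\ge s_n$, and $\kappa=s_1/s_n$. Entries are written $x[i]$ and $W[i,j]$. We denote by $\nu$ the uniform probability measure on the unit sphere, by $\omega_n$ the volume of the unit ball, and by $h$ the binary entropy in natural logarithms.

**Asymptotics.** The matrix $W=W_n$ is the upper left corner of an infinite array of independent $N(0,\sigma^2)$ variables. We let $\sigma\to0$ with the gain in a compact subset of $(0,\infty)$. Constants may depend on this set and on $\eta$. When a value of $g$ is prescribed, an error $o(1)$ is allowed. We write $\lambda=1/g$, and "whp" means with probability tending to one.

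**The cube of patterns.** Let $\mathcal C_n$ be the cube of diagonal matrices with entries $d_i\in[\eta,1]$. Its vertices are the patterns. For $D\in\mathcal C_n$ put $A_D={\rm Id}+DW$, and define
$$N_n(\tau)=\#\{\text{edges of }\mathcal C_n\text{ that contain some }D\text{ with }s_n(A_D)\le\tau\}.$$
Edges counted by $N_n(0)$ are called *singular*. If $M$ patterns satisfy $s_n(A_D)\le\tau$, then $N_n(\tau)\ge M/2$. Almost surely $A_D$ is invertible at every vertex.

### 2.2 Gaussian matrices

**Proposition 1 (Standard Estimates).**

(i) [10] *If $Z$ has independent $N(0,\sigma^2)$ coordinates and $E$ is a Borel set, then*
$$P[Z\in E]\,P[{\rm dist}(Z,E)\ge t]\le e^{-t^2/(4\sigma^2)}.$$

(ii) [1] *Let $G=W/g$. The spectral distributions of $G^TG$ and $(G+G^T)/\sqrt2$ converge in probability to the Marchenko–Pastur law on $[0,4]$ and the semicircle law on $[-2,2]$. The extreme eigenvalues converge to the endpoints. The mean of $\log(4-t)$ under the first law is $1$, and the mean of $\log(2+t)$ under the second is $1/2$.*

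(iii) [15] *For every fixed $k\times k$ matrix $B$, we have $P[s_k(B+W_k)\le t]\le2.35\sqrt k\,t/\sigma$.*

(iv) [6, Lemma 2.2] *Let $U$ be the sum of $\beta n$ squared coordinates of a uniform unit vector, with $0<\beta<1$. Set*
$$Y(U)=\frac n2\Big(\beta\log\frac\beta U+(1-\beta)\log\frac{1-\beta}{1-U}\Big).$$
*Then $P[Y(U)\ge y]\le2e^{-y}$.*

Each $s_n(A_D)$ is $1$-Lipschitz in $W$. Hence (i) gives, for any fixed $C,\tau'>0$,
$$P[N_n(\tau)\ge M]\ge\sigma^C\quad\Longrightarrow\quad N_n(\tau+\tau')\ge M\ \text{ whp}.\tag{2}$$
We also use that, for positive definite $B$,
$$\nu\{x:x^TBx\le a\}\le a^{n/2}(\det B)^{-1/2}.\tag{3}$$
Indeed, the segments joining this set to the origin lie in the ellipsoid $\{x^TBx\le a\}$.

### 2.3 Injectivity

The following criterion is classical in the theory of linear complementarity [5, 14].

**Lemma 2.** *A face of $\mathcal C_n$ of positive dimension that contains a zero of $D\mapsto\det A_D$ has a singular edge. If $W$ is invertible, then $f$ is injective if and only if $N_n(0)=0$.*

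*Proof.* If no edge of the face is singular, the determinant has the same strict sign at all its vertices. Being affine in each $d_i$, it has that sign on the whole face.

For $y\ne0$, the quotient $(\phi(t+y)-\phi(t))/y$ ranges over exactly $[\eta,1]$ as $t$ varies. For fixed $x$, the values of $f(z+x)-f(z)$ are therefore exactly the vectors $A_Dx$ with $D\in\mathcal C_n$. ∎

## 3 Small Singular Values Persist and Can Be Made to Vanish

### 3.1 Perturbation by independent noise

**Lemma 3 (Persistence).** *Let $B,P,Q$ be $n\times n$ matrices, jointly independent of $W$, with $\|P\|,\|Q\|\le1$. Then $s_n(B+PWQ)\le s_n(B)+t$ except with probability $2e^{-t^2/(2\sigma^2)}$.*

*Proof.* Condition on $B,P,Q$. Choose unit vectors $x,z$ with $\|Bx\|=s_n(B)$ and $Qx\in\mathbb Rz$. Write $W=W'+\xi z^T$, where $\xi=Wz$ is independent of $W'=W({\rm Id}-zz^T)$.

The matrix $B'=B+PW'Q$ satisfies $B'x=Bx$. Since it is square, there is a unit vector $u$, depending only on $W'$, with $\|u^TB'\|\le s_n(B)$. Then
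$$\|u^T(B+PWQ)\|\le s_n(B)+|u^TP\xi|.$$
Given $W'$, the variable $u^TP\xi$ is centered Gaussian with variance at most $\sigma^2$. ∎

### 3.2 Systems with too many or too few equations

Put $d_*=(1+\eta)/2$ and $\ell_{i,d}(x)=x[i]+d\,(Wx)[i]$. A *selection* $S$ is a set of pairs $(i,d)$ with $d\in\{\eta,d_*,1\}$, in which each index $i$ occurs at most twice. We also allow one exceptional pair with arbitrary $d\in[\eta,1]$, provided its index occurs only once. Let $L_S$ be the matrix with rows $\ell_{i,d}$, $(i,d)\in S$.

The next lemma is a net argument of the kind used in [13] and [17, Proposition A.4].

**Lemma 4.** *For each $\delta>0$ there is $r\in(0,1)$ such that whp $\|W\|\le3g$ and the following hold for all selections $S$.*

(i) *If $|S|\ge(1+\delta)n$, then $\|L_Sx\|\ge r\|x\|$ for all $x$.*

(ii) *If $|S|\le(1-\delta)n$, then $\|L_S^Tv\|\ge r\|v\|$ for all $v$.*

*Proof.* Consider the subspaces $V=\{(x,y):(x[i],y[i])\in V_i\text{ for all }i\}$ of $\mathbb R^{2n}$, where each $V_i$ is $\{0\}$, or $\mathbb R^2$, or the line spanned by $(-d,1)$ with $d\in\{\eta,d_*,1\}$. There are $5^n$ of them. We claim that, for some $r_0>0$, whp
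$$\|y-Wx\|\ge r_0\|(x,y)\|\quad\text{on every such }V\text{ with }\dim V\le(1-\delta/2)n.\tag{4}$$

Take an $r_0$-net of the unit sphere of $V$ with at most $(3/r_0)^{(1-\delta/2)n}$ points. If $\|W\|\le3g$ and (4) fails, some net point has $\|y-Wx\|\le Cr_0$. For small $r_0$ this forces $\|x\|\ge c$. For a fixed point with $\|x\|\ge c$, the bound on the density of $Wx$ shows that this event has probability at most $(C'r_0)^n$. The total failure probability is at most $(C'')^nr_0^{\delta n/2}+o(1)$, which proves (4) for small $r_0$. The same holds with $W^T$ in place of $W$.

For (i), discard the exceptional pair, and define $V$ by the remaining equations $x[i]+d\,y[i]=0$. Then $\dim V\le(1-\delta)n+1$, and $(x,Wx)$ lies within $C\|L_Sx\|$ of $V$. Apply (4) to the nearest point of $V$.

For (ii), put $(x[i],y[i])=\sum_dv[i,d]\,(-d,1)$. Then $L_S^Tv=y-W^Tx$ and $\|(x,y)\|\ge c\|v\|$. Taking $V_i=\mathbb R^2$ at the exceptional index, we see that $(x,y)$ lies in some $V$ of dimension at most $|S|+1$. Apply (4) for $W^T$. ∎

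### 3.3 From nearly singular to singular

We now prove an error bound in the spirit of Hoffman [9], with a constant independent of $n$.

**Lemma 5 (Correction).** *For each $\delta>0$ there is $\tau_0>0$ such that the following holds on the event of Lemma 4. Let $|J|\ge3\delta n$. Let $D\in\mathcal C_n$ have $d_i=d_*$ on $J$, and $d_i\in\{\eta,1\}$ off $J$ with at most one exception. If $s_n(A_D)\le\tau_0$, then $A_{D'}$ is singular for some $D'\in\mathcal C_n$ that agrees with $D$ off $J$.*

*Proof.* Take a unit vector $x_0$ with $\|A_Dx_0\|\le\tau_0$. Put $y=Wx_0$, and let $e_i\in\{\pm1\}$ be the sign of $y[i]$. It suffices to find $x\ne0$ with
$$\ell_{i,d_i}(x)=0\quad(i\notin J),\qquad e_i\ell_{i,1}(x)\ge0,\quad-e_i\ell_{i,\eta}(x)\ge0\quad(i\in J),\tag{5}$$
because then $d\mapsto\ell_{i,d}(x)$ has a zero in $[\eta,1]$ for each $i\in J$.

Let $S(x)$ be the selection of constraints violated at $x$, and put $\Phi(x)=\|L_{S(x)}x\|$. The function $\Phi^2$ is a sum of squares and squared negative parts of linear forms, so it is continuously differentiable. With $\gamma=(1-\eta)/2$, the left sides of the two inequalities at $x_0$ equal
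$$\gamma|y[i]|\pm e_i(A_Dx_0)[i].\tag{6}$$
Hence $\Phi(x_0)\le\tau_0$. Let $x_1$ minimize $\Phi(x)+\frac r2\|x-x_0\|$. Then $\|x_1-x_0\|\le2\tau_0/r$, so $x_1\ne0$ for small $\tau_0$.

Let $J'\subset J$ be the set of indices at which $x_1$ violates an inequality. By (6), for $i\in J'$,
$$\gamma|y[i]|\le|(A_Dx_0)[i]|+|(x_1-x_0)[i]|+|(W(x_1-x_0))[i]| .$$
The restriction of $y$ to $J'$ thus has norm at most $C\tau_0/r$. The selection $S=\{(i,d_i):i\le n\}\cup\{(i,1):i\in J'\}$ therefore satisfies $\|L_Sx_0\|\le C'\tau_0/r$, which is less than $r$ for small $\tau_0$. Lemma 4(i) gives $|J'|<\delta n$, and so
$$|S(x_1)|\le n-|J|+2|J'|\le(1-\delta)n .$$

If $\Phi(x_1)>0$, then $\nabla\Phi(x_1)=L_{S(x_1)}^Tv$ for a unit vector $v$. This gradient has norm at least $r$ by Lemma 4(ii), and at most $r/2$ by minimality. Hence $\Phi(x_1)=0$, and $x_1$ solves (5). ∎

## 4 Many Singular Edges Force a Large Condition Number

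A singular edge does not by itself make either endpoint badly conditioned. We show that, among many singular edges, some singular point lies extremely close to an endpoint.

### 4.1 Gaussian projections of separated vectors

The vectors in the next lemma may be strongly correlated, so a direct second moment bound does not give high probability. We combine it with polynomial interpolation.

**Lemma 6.** *Fix $r>0$. Let $x_1,\dots,x_N\in\mathbb R^n$ be unit vectors with ${\rm dist}(x_j,\mathbb Rx_k)\ge r$ for $j\ne k$. Let $|c_j|\le n^{0.3}$, and let $\xi$ be a standard Gaussian vector. For $n\ge n_0(r)$, with probability at least $1-n^{-4}$,*
$$\min_j|c_j+\xi^Tx_j|\le e^{n^{0.9}}/N .$$

*Proof.* *(i) A common shift.* Each $x_j$ has a coordinate of modulus at least $n^{-1/2}$. By pigeonholing, there are a coordinate (say the first), a number $\beta\ge n^{-1/2}$, and $M\ge N/n^2$ indices $j$ with $|x_j[1]|\in[\beta,2\beta]$. Keep these indices, and multiply $(c_j,x_j)$ by $\beta/x_j[1]$. Now $x_j=(\beta,v_j)$ with $\|v_j\|\le1$ and $\|v_j-v_k\|\ge r/2$.

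Write $\xi=(\xi[1],\xi')$, $X_j=c_j+\xi'^Tv_j$ and $T=-\beta\xi[1]$. The variable $T$ is independent of the $X_j$ and has density at most $\sqrt n$. It suffices to show that $\min_j|X_j-T|\le\Delta:=e^{n^{0.85}}/M$. We may assume $\Delta\le1$, since otherwise the asserted bound exceeds $n$ and is trivial.

*(ii) High frequencies are negligible.* Consider the probability density
$$F(t)=\frac{\#\{j:|X_j-t|\le\Delta\}}{2\Delta M}.$$
Its Fourier transform satisfies $|\hat F|\le1$ and
$$E|\hat F(u)|^2\le\Big(\frac{\sin\Delta u}{\Delta u}\Big)^2\Big(\frac1M+e^{-r^2u^2/8}\Big).$$
Split $F=F_0+F_1$, where $F_0$ contains the frequencies $|u|\le\Omega:=n^{0.4}$. By Plancherel, $E\|F_1\|_2^2\le e^{-n^{0.85}}+e^{-r^2n^{0.8}/8}$.

Let $I=[-3n^{0.3},3n^{0.3}]$. By Markov's inequality and Gaussian tails, outside an event of probability $n^{-5}$ we have $\|F_1\|_2\le e^{-n^{0.79}}$ and $\int_IF\ge1/2$. In that case $\int_IF_0\ge1/4$.

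*(iii) The zero set of $F$ is small.* Suppose that, in this case, $F$ vanishes on a subset of $I$ of measure $n^{-5}$. There $F_0=-F_1$. By Chebyshev's inequality, $|F_0|\le n^3e^{-n^{0.79}}$ on a subset of measure $n^{-5}/2$. Choose $k=\lceil n^{0.75}\rceil$ points of this subset at mutual distance at least $n^{-6}$. Since $|F_0^{(k)}|\le\Omega^{k+1}$, Lagrange interpolation at these points gives
$$\max_I|F_0|\le k\,(n^6|I|)^k\,n^3e^{-n^{0.79}}+\Omega\Big(\frac{e\,\Omega|I|}k\Big)^k\le\frac1n$$
for large $n$. This contradicts $\int_IF_0\ge1/4$.

Hence $P[F(T)=0]\le n^{-5}+n^{-4.5}+P[T\notin I]\le n^{-4}$. ∎

### 4.2 Exposing one row

**Proposition 7.** *For each $\varepsilon>0$, whp $K_n\ge e^{-\varepsilon n}N_n(0)$.*

*Proof.* Choose $\delta<1/4$ with $h(2\delta)\le\varepsilon/4$. Fix an index $i$, and let $w^T$ be the $i$-th row of $W$.

*(i) Kernel vectors.* An edge in direction $i$ is specified by a pattern $\alpha$ on the other indices. The $n-1$ forms $\ell_{j,\alpha_j}$, $j\ne i$, are almost surely independent. Let $x_\alpha$ be a unit vector spanning their kernel. It does not depend on $w$. The edge is singular exactly when
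$$x_\alpha[i]+d\,w^Tx_\alpha=0\quad\text{for some }d\in[\eta,1].$$
Let $N^{(i)}$ count these edges. Choosing $d_i=1$ shows that some pattern satisfies
$$s_n(A_D)\le\mu_i:=\min_\alpha|x_\alpha[i]+w^Tx_\alpha| .$$

*(ii) Separation.* Suppose $\alpha$ and $\alpha'$ differ in more than $2\delta n$ places. Their forms together make a selection $S$ with $|S|\ge(1+\delta)n$. On the event of Lemma 4, for every real $t$,
$$r\le\|L_Sx_\alpha\|\le(1+3g)\|x_\alpha-tx_{\alpha'}\|.$$
Let $\mathcal E_i$ be the event that ${\rm dist}(x_\alpha,\mathbb Rx_{\alpha'})\ge r/(1+3g)$ for all such pairs. It does not depend on $w$, and whp all the $\mathcal E_i$ hold.

Condition on the rows other than $w$, and assume $\mathcal E_i$. We claim that, for every $N\ge1$,
$$P\big[N^{(i)}\ge N\text{ and }\mu_i>e^{\varepsilon n/2}/N\big]\le n^{-3}.\tag{7}$$

*(iii) Proof of (7).* We may assume $P[N^{(i)}\ge N]>n^{-3}$. Take a grid of at most $3\sqrt n$ points in $[-1+n^{-1/2},1-n^{-1/2}]$ that comes within $n^{-1/2}$ of every point of $[-1,1]$. We have $\|w\|\le2g$ except with exponentially small probability. Hence there is a deterministic grid point $d$ such that, with probability at least $n^{-4}$, at least $N/n$ patterns $\alpha$ satisfy $|x_\alpha[i]+d\,w^Tx_\alpha|\le2\sigma$.

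Apply Proposition 1(i) with $t=\sigma\log n$. With probability at least $1-n^{-4}$, at least $N/n$ patterns satisfy
$$|x_\alpha[i]+d\,w^Tx_\alpha|\le2\sigma\log n .\tag{8}$$
Now represent the row as $w=d\,w_0+\sigma\sqrt{1-d^2}\,\xi$, where $w_0$ has the law of $w$ and $\xi$ is an independent standard Gaussian vector. Condition on a value of $w_0$ for which (8), with $w_0$ in place of $w$, holds for at least $N/n$ patterns. For these patterns,
$$x_\alpha[i]+w^Tx_\alpha=\sigma\sqrt{1-d^2}\,(c_\alpha+\xi^Tx_\alpha),\qquad|c_\alpha|\le2n^{1/4}\log n\le n^{0.3}.$$
A greedy choice retains at least $e^{-\varepsilon n/4}N/n$ of them at mutual Hamming distance greater than $2\delta n$. Lemma 6 then gives $\mu_i\le e^{\varepsilon n/2}/N$, with total failure probability at most $2n^{-4}$. This proves (7).

*(iv) Conclusion.* Sum (7) over $i\le n$ and $N=1,2,4,\dots,2^n$. Whp some pattern satisfies $s_n(A_D)\,N_n(0)\le2n\,e^{\varepsilon n/2}$. Whp every pattern also has $s_1(A_D)\ge1-|W[1,1]|\ge1/2$. ∎

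## 5 The Critical Width

Combining the last two sections shows that, to exponential order, each added neuron doubles a lower bound on the worst condition number.

**Theorem 8 (Doubling).** *For each $\varepsilon>0$ there is $\tau>0$ such that, for any deterministic $m$ with $1\le m\le(1-\varepsilon)n$, whp*
$$N_n(0)\ge e^{-\varepsilon n}\,2^{n-m}N_m(\tau)\qquad\text{and}\qquad K_n\ge e^{-2\varepsilon n}\,2^{n-m}N_m(\tau).$$

*Proof.* Let $\delta=\varepsilon/4$, and let $\tau=\tau_0/2$ with $\tau_0$ from Lemma 5. Let $J$ consist of the last $\lceil3\delta n\rceil$ indices.

Condition on $W_m$. On each edge counted by $N_m(\tau)$, choose a point at which the smallest singular value is at most $\tau$. Extend it to $D\in\mathcal C_n$ by putting $d_*$ on $J$ and an arbitrary pattern on the other new indices. This gives $N_m(\tau)2^{n-m-|J|}$ choices.

For each choice, let $B$ be $A_D$ with its lower left $(n-m)\times m$ block set to zero. Then $s_n(B)\le\tau$, and $B$ is independent of that block of $W$. By Lemma 3, $s_n(A_D)\le\tau_0$ except with probability $2e^{-\tau^2/(2\sigma^2)}$. By Markov's inequality, whp this holds for at least half of the choices.

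Each choice determines a face of $\mathcal C_n$, in which the coordinates in $J$ and the coordinate along the chosen edge are free. By Lemmas 5 and 2, the face of each successful choice has a singular edge. An edge of $\mathcal C_n$ lies in at most $m$ of these faces. Hence
$$N_n(0)\ge N_m(\tau)\,2^{n-m-|J|}/(2n),$$
which gives the first bound. Proposition 7 gives the second. ∎

To see that $n_c$ has order $\sigma^{-2}$, we use a familiar fact about a single pattern.

**Lemma 9.** *If $D$ is a deterministic pattern and $\sigma^2\sum_id_i^2\to1$, then $s_n(A_D)\to0$ in probability.*

*Proof.* Fix a unit vector $v_0$ and put $v_k=(-DW)^kv_0$. Let $v_k^\perp$ be the component of $v_k$ orthogonal to $v_0,\dots,v_{k-1}$. Given $Wv_0,\dots,Wv_{k-1}$, the vector $Wv_k^\perp$ has law $N(0,\sigma^2\|v_k^\perp\|^2{\rm Id})$. By induction, for fixed $L$ the Gram matrix of $v_0,\dots,v_L$ tends to the identity. Since $A_D(v_0+\dots+v_{L-1})=v_0-v_L$, we obtain $s_n(A_D)\le\sqrt{2/L}+o(1)$. ∎

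**Theorem 10 (Sharp Threshold).** *Fix $\eta\in[-1,1)$ and $\varepsilon>0$. As $\sigma\to0$, all limit points of $g_c=\sigma\sqrt{n_c}$ lie in $[1/2,1]$, and the following hold.*

(i) *If $n\le(1-\varepsilon)n_c$, then whp $f$ is injective and $K_n\le C(\eta,\varepsilon)$.*

(ii) *If $(1+\varepsilon)n_c\le n\le n_c/\varepsilon$, then whp $f$ is not injective and $K_n\ge2^{\,n-n_c-o(n)}$.*

*Proof.* At a gain below $1/2$, whp $W$ and all its corners have norm less than $1$. This gives $\liminf g_c\ge1/2$. For $m=\lfloor\sigma^{-2}\rfloor$, Lemma 9 with $D={\rm Id}$ shows that $N_m(\tau)\ge1$ whp for every $\tau>0$. By Theorem 8 and Lemma 2, injectivity fails whp at every gain above $1$. Thus $\limsup g_c\le1$.

(i) Take $\tau$ from Theorem 8, applied with $\varepsilon/2$ to the two widths $n$ and $n_c-1$. Suppose $P[N_n(\tau/2)\ge1]$ is bounded away from zero along a subsequence. Then (2) gives $N_n(\tau)\ge1$ whp along it, and Theorem 8 gives $N_{n_c-1}(0)>0$ whp. This contradicts the minimality of $n_c$. Hence $N_n(\tau/2)=0$ whp. It follows that $f$ is injective and, since $\|W\|\le3$ whp, that $K_n\le8/\tau$.

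(ii) By definition, $P[N_{n_c}(0)\ge1]\ge1/2$. By (2), $N_{n_c}(\tau)\ge1$ whp for every $\tau>0$. Apply Theorem 8 with $m=n_c$ and an arbitrarily small parameter in place of $\varepsilon$. ∎

## 6 Critical Gains and Growth Rates for Specific Activations

### 6.1 Bounding the condition number by volumes

For a pattern $D$, put $\nu_D(R)=\nu\{x:\|A_Dx\|\le R\}$.

**Lemma 11.** *Let $g\le1$ and $0<R\le1/n$, and let $\mathcal G$ be an event that holds whp. If*
$$E\Big[1_{\mathcal G}\sum_D\nu_D(R)\Big]\le R^{n-1}e^{-cn}$$
*for some fixed $c>0$, then $K_n\le4n/R$ whp.*

*Proof.* Put $t=c/4$. By Cauchy–Binet, $\det(t^2{\rm Id}+A_D^TA_D)$ is the sum of all squared $k\times k$ minors of $A_D$, weighted by $t^{2(n-k)}$. Expand each minor according to the set of diagonal ones that it uses. The resulting minors of $DW$ are uncorrelated, and one of size $j$ has second moment at most $j!\,\sigma^{2j}$. Writing $n-l$ for the number of ones used, and $i=l-j$, we get
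$$E\det(t^2{\rm Id}+A_D^TA_D)\le\sum_{j\le l\le n}\binom nl\binom lj^2j!\,\sigma^{2j}t^{2(l-j)}\le\sum_{j\le n}g^{2j}\sum_{i\ge0}\frac{(nt)^{2i}}{i!^2}\le e^{2tn+o(n)}.$$
The logarithm of this determinant is $(\sqrt n/t)$-Lipschitz in $W$, by the Wielandt–Hoffman inequality. By Markov's inequality and Proposition 1(i), the determinant exceeds $e^{4tn}$ with probability at most $2e^{-c'n^2}$. So whp it is at most $e^{4tn}$ for every pattern.

Suppose in addition that $s_n(A_D)\le R/n$, and use the right singular vectors as coordinates. The set measured by $\nu_D(R)$ contains the part of the sphere lying over the ellipsoid
$$\sum_{i<n}(t^2+s_i^2)\,x[i]^2\le R^2(1-n^{-2}).$$
This ellipsoid lies in the unit ball and has volume at least $\frac t2\omega_{n-1}R^{n-1}e^{-2tn}$. Hence $\nu_D(R)\ge R^{n-1}e^{-3tn}$. By the hypothesis and Markov's inequality, whp no pattern satisfies this. Finally, whp $s_1(A_D)\le4$ for all $D$. ∎

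### 6.2 Absolute value activation

Here $\eta=-1$, so $\|A_Dx\|=\|Dx+Wx\|$ for every pattern. We first count nearly singular patterns by the second moment method.

**Lemma 12.** *Fix $g$ with $1.9^{-1/2}<g<1$, and fix $\tau>0$. Then whp $N_n(\tau)\ge n^{-C}\Lambda(g)^n$.*

*Proof.* *(i) Setup.* Let $t=n^{-10}$. Let $X$ be the set of unit vectors whose coordinates all have modulus at least $n^{-2}$, so that $\nu(X)\to1$. Let $\psi$ be the density of $N(0,\sigma^2{\rm Id})$ at a unit vector, and define
$$Z_D=\frac{\nu\{x\in X:\|Dx+Wx\|\le t\}}{\psi\,\omega_nt^n}.$$
Then $EZ_D=1+o(1)$.

Two independent uniform unit vectors can be written as
$$x,\,x'=\sqrt{\tfrac{1+q}2}\,u\pm\sqrt{\tfrac{1-q}2}\,v .$$
Here $q=x^Tx'$ has density at most $\sqrt n(1-q^2)^{(n-3)/2}$, and $(u,v)$ is an independent uniform orthonormal pair. Put
$$p=(Dx)^TD'x',\qquad a_\pm=g^2(1\pm q)+t^2,\qquad\theta_\pm=g^2(1\pm q)/a_\pm .$$
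The uniform density on the ball of radius $t$ is at most $n$ times the density of $N(0,t^2{\rm Id}/n)$. After this replacement, the expectation over $W$ is a Gaussian density whose covariance has eigenvalues $a_\pm/n$. Evaluating it gives
$$E[Z_DZ_{D'}]\le n^3\int_{-1}^1E_{u,v}\bigg[\frac{1_{\{x,x'\in X\}}}{(1-q^2)^{3/2}}\prod_\pm\theta_\pm^{n/2}\exp\Big(\frac{n\lambda^2}2\Big(1-\theta_\pm\frac{1\pm p}{1\pm q}\Big)\Big)\bigg]dq .\tag{9}$$
We will use $1-q^2\ge t^2\theta_+\theta_-$ to absorb the denominator.

*(ii) Equal patterns.* Here $p=q$. One of $\theta_\pm$ is at least $1-2t^2$, and its factor is bounded. For the other, use $\max_\theta\theta e^{\lambda^2(1-\theta)}=(2/\Lambda)^2$. This yields
$$E\sum_DZ_D^2\le n^C4^n\Lambda^{-n}.\tag{10}$$

*(iii) Distinct patterns.* Suppose first that $1-q<n^{-10}$. At an index where $D$ and $D'$ differ, $|x[i]+x'[i]|\ge n^{-2}$. Hence $1-p\ge n^{-4}/2$ and $(1-p)/a_-\ge n^6/4$, so the integrand in (9) is at most $e^{-n^7/9}$. The case $1+q<n^{-10}$ is symmetric.

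For the remaining $q$ we have $\theta_\pm\ge1-2n^{-10}$. Let the patterns differ on $k=\beta n$ indices, and let $U,V$ be the squared norms of $u,v$ on those indices. Then $p=q-(1+q)U+(1-q)V$, and therefore
$$\frac{1+p}{1+q}+\frac{1-p}{1-q}=2-U-V+\frac{1+q}{1-q}U+\frac{1-q}{1+q}V\ge2-T,\qquad T:=(\sqrt U-\sqrt V)^2 .$$
Thus
$$E[Z_DZ_{D'}]\le n^C\,E\,e^{n\lambda^2T/2}.\tag{11}$$
We may take $u,v$ independent in (11), at the cost of increasing $C$. Indeed, orthonormalizing an independent pair gives a uniform orthonormal pair that is independent of the original inner product. That inner product has modulus at most $1/n$ with probability at least $1/n$, and then orthonormalizing changes $T$ by $O(1/n)$.

*(iv) An elementary inequality.* For $0<\beta<1$, with $Y$ as in Proposition 1(iv), we claim that
$$0.95\,T\le\log2-h(\beta)+\frac{Y(U)+Y(V)}n .\tag{12}$$
Put $a=(UV)^{1/4}$ and $b=((1-U)(1-V))^{1/4}$, so that $a^2+b^2\le1$. Put $\zeta=1-(a+b)^2/2$ and $\Delta=b-a$. The right side of (12) equals
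$$\log2-2\big(h(\beta)+\beta\log a+(1-\beta)\log b\big)\ \ge\ \log2-2\log(a+b)=-\log(1-\zeta).$$
On the other hand, $\zeta-\Delta^2/2=1-a^2-b^2\ge0$, and so
$$T=(1-a^2)^2-b^4=\Big(\zeta-\frac{\Delta^2}2\Big)\big(1+(a+b)\Delta\big)\le\zeta-\frac{\Delta^2}2+\zeta(a+b)|\Delta|\le\zeta+\zeta^2(1-\zeta).$$
It remains to check that $0.95(1+\zeta-\zeta^2)\le1+\zeta/2+\zeta^2/3$. This is $3-27\zeta+77\zeta^2\ge0$, which holds because $27^2<4\cdot3\cdot77$.

*(v) Counting.* Since $\lambda^2<1.9$, inequality (12) and Proposition 1(iv) give
$$E\,e^{n\lambda^2T/2}\le C\,2^ne^{-nh(\beta)}\le C\,2^n\Big/\binom nk .$$
For $k=n$ this is trivial, as $T=0$. Let $Z=\sum_DZ_D$. Summing (11), and using (10) with $\Lambda>1$, we obtain $EZ^2\le n^C4^n$.

By the Paley–Zygmund inequality, $Z\ge2^{n-1}$ with probability at least $n^{-C}$. By (10) and Markov's inequality, at least half of this probability remains if we also require $\sum_DZ_D^2\le n^{C'}4^n\Lambda^{-n}$. On that event, Cauchy–Schwarz shows that at least $\Lambda^n/(4n^{C'})$ patterns have $Z_D>0$, and hence $s_n(A_D)\le t$. Now apply (2). ∎

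**Theorem 13 (Exact Rate, Absolute Value).** *Let $\eta=-1$. If $0.726\le g\le1$, then $K_n^{1/n}\to\Lambda(g)$ in probability. Moreover, for $1/2<g\le1$, whp*
$$K_n^{1/n}\le\max\Big(1,\ 2\sqrt{(4-g^{-2})/e}\Big)+o(1).\tag{13}$$

*Proof.* For the lower bound, note that $1.9^{-1/2}<0.7255$. Apply Lemma 12 at width $m=\lfloor(1-\varepsilon)n\rfloor$, then Theorem 8, and let $\varepsilon\to0$.

For the matching upper bound, let $R\le1/n$. Bounding the density of $Wx$ on the ball of radius $R$ about $-Dx$ gives
$$E\sum_D\nu_D(R)\le2^n\omega_nR^n(2\pi\sigma^2)^{-n/2}e^{-n\lambda^2(1-R)^2/2}\le CR^n\Lambda^n .$$
Apply Lemma 11 with $R=e^{-\varepsilon n}\Lambda^{-n}$.

For (13), write $W=g\rho\hat G$ with $\|\hat G\|_F=\sqrt n$. The scalar $\rho$ is independent of $\hat G$ and has density at most $n$. Let $\mathcal G$ be the event that $|\rho-1|\le n^{-1/2}$ and that $B=(4+\varepsilon){\rm Id}-\hat G^T\hat G$ is positive definite with $\det B\ge e^n$. It holds whp by Proposition 1(ii). On $\mathcal G$, the inequality $\|Dx+Wx\|\le R$ forces three things.

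- First, $x^TBx\le4+2\varepsilon-\lambda^2$. The measure of such $x$ is bounded by (3).
- Second, given $x$ and $B$, the scalar $\rho$ lies in an interval of length $3R$.
- Third, the direction of $Wx$ lies in a cap of measure at most $R^{n-1}$. This direction is uniform given $x$, $B$ and $\rho$.

Therefore
$$E\Big[1_{\mathcal G}\sum_D\nu_D(R)\Big]\le3nR^n\,2^n\Big(\frac{4+2\varepsilon-\lambda^2}e\Big)^{n/2},$$
and Lemma 11 gives (13) as before. ∎

For $0.55\le g<1/\sqrt2$, the bound (13) is strictly smaller than $\Lambda(g)$. With $g^{-2}=2+2z$, this is the inequality $(1-z)/(1+z)<e^{-2z}$. The range in (1) therefore cannot be extended past $1/\sqrt2$.

**Theorem 14 (Critical Gain, Absolute Value).** *For $\eta=-1$, all limit points of $g_c$ lie in $[0.548,\,0.726]$.*

*Proof.* Lemma 12 at gain $0.7255$ and Theorem 8 show that injectivity fails whp at gain $0.726$.

At $g=0.548$ we have $4(4-g^{-2})<2.69<e$, so (13) gives $K_n=e^{o(n)}$. A limit point of $g_c$ below $0.548$ would contradict Theorem 10(ii). ∎

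### 6.3 ReLU activation

**Theorem 15 (Critical Gain, ReLU).** *For $\eta=0$, all limit points of $g_c$ lie in $[0.73,\,0.851]$.*

*Proof.* Write $-W/g=(H+H_a)/\sqrt2$, with $H$ symmetric and $H_a$ antisymmetric. These matrices are independent and invariant in law under orthogonal conjugation. Proposition 1(ii) applies to $H$.

*(i) Lower bound.* Let $g=0.73$ and $R=1/n$. Let $\mathcal G_0$ be the event that $B=(2+\varepsilon){\rm Id}-H$ is positive definite with $\det B\ge e^{n/2}$. The event $\mathcal G=\mathcal G_0\cap\{\|W\|\le3\}$ holds whp.

Let $D$ have ones on a set $S$ of size $k\ge1$; the zero pattern has $\nu_D(R)=0$. On $\mathcal G$, a unit vector with $\|A_Dx\|\le R$ satisfies $\|x_{S^c}\|\le R$ and $x^TWx\le-1+4R$. Hence
$$x^TBx\le a:=2+2\varepsilon-\sqrt2\lambda .$$
The event $\mathcal G_0\cap\{x^TBx\le a\}$ depends only on $H$. By invariance its probability does not depend on $x$, and by (3) it is at most $a^{n/2}e^{-n/4}$.

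Given $x$ and $H$, the vector $Wx$ is a fixed vector plus an isotropic Gaussian vector of variance $\sigma^2/2$ on $x^\perp$. Project $A_Dx$ onto the vectors that are supported on $S$ and orthogonal to $x$. This projection has a $(k-1)$-dimensional density bounded by $(\pi\sigma^2)^{-(k-1)/2}$. Under $\nu$, the density of $x_{S^c}=(A_Dx)_{S^c}$ on the ball of radius $R$ is at most $2\Gamma(n/2)\pi^{-(n-k)/2}/\Gamma(k/2)$. Together, these $n-1$ coordinates must lie in a ball of volume $\omega_{n-1}R^{n-1}$. Thus
$$E[1_{\mathcal G}\nu_D(R)]\le a^{n/2}e^{-n/4}\,nR^{n-1}\frac{\sigma^{-k}}{\Gamma(k/2+1)}\le nR^{n-1}a^{n/2}(2\lambda)^k,$$
where we used $(n/4)^{k/2}\le\Gamma(k/2+1)e^{n/4}$.

The sum over $D$ is at most $nR^{n-1}\big(a(1+2\lambda)^2\big)^{n/2}$. At $g=0.73$ we have $(2-\sqrt2\lambda)(1+2\lambda)^2<0.063\cdot14<1$. For small $\varepsilon$, Lemma 11 gives $K_n\le4n^2$ whp. By Theorem 10(ii), no limit point of $g_c$ lies below $0.73$.

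*(ii) Upper bound.* Let $v$ be a unit eigenvector for the largest eigenvalue of $H$, with a random sign. Put $\xi=H_av$ and $P={\rm Id}-vv^T$. The vector $v$ is uniform. Given $v$, the vector $\xi$ has law $N(0,P/n)$ and is independent of $PH_aP$. The other eigenvectors of $H$ form a uniform basis of $v^\perp$, independent of the eigenvalues.

Replace the other $n-1$ eigenvalues of $H$, in order, by those of the $(n-1)\times(n-1)$ corner of an independent copy of $H$. By Proposition 1(ii), and because the semicircle law has connected support, this changes $H$ by $o(1)$ in operator norm. We obtain a coupling
$$-W=g\,V\Theta V^T+PW'P+o(1),\qquad V=(v\ \ \xi),\qquad\Theta=\frac1{\sqrt2}\begin{pmatrix}2&-1\\1&0\end{pmatrix},$$
in which $W'$ is a copy of $W$ independent of $V$.

Choose $d_i=1$ exactly when $|\xi[i]|\le\sqrt3\,|v[i]|$. The empirical law of the rows of $\sqrt n\,V$ converges, with second moments, to the standard Gaussian law in the plane. Integrating in polar coordinates gives
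$$V^TDV\to{\rm diag}(f_+,f_-),\qquad f_\pm=\frac23\pm\frac{\sqrt3}{2\pi}.$$
The nonzero eigenvalues of $DV\Theta V^T$ are those of $V^TDV\Theta$. The limiting matrix has trace $\sqrt2f_+$ and determinant $f_+f_-/2$. So there is a real eigenvalue converging to
$$\lambda_0=\frac{f_++\sqrt{f_+(f_+-f_-)}}{\sqrt2}=1.1760\ldots$$
At $g=1/\lambda_0$ we therefore have $s_n({\rm Id}-gDV\Theta V^T)\to0$. Lemma 3 shows that $s_n(A_D)\to0$ as well. By Theorem 8, injectivity fails whp at every larger gain, and $1/\lambda_0<0.851$. ∎

These two theorems can be restated for a matrix $G$ with independent $N(0,1/n)$ entries. For ReLU, the numbers $\det A_D$ are the principal minors of ${\rm Id}+W$. Hence ${\rm Id}+gG$ is whp a P-matrix (all principal minors are positive) when $g<0.73$, and whp is not one when $g>0.851$. For absolute value, a singular edge exists exactly when Rump's sign-real spectral radius of $W$ is at least $1$ [14]. That radius for $G$ therefore lies whp between $1.37$ and $1.83$.

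### 6.4 Standard initialization, with and without the skip connection

**Theorem 16 (Exact Rate, He Initialization).** *Let $\eta\in[-1,1)$. At every gain, $K_n\le n^22^n$ whp. If $g\ge g_{\rm He}$, then $K_n^{1/n}\to2$ in probability.*

*Proof.* If $\eta\ne0$, then $s_n(A_D)\ge|\eta|\,s_n(D^{-1}+W)$. If $\eta=0$ and $D$ has ones on $S$, then $A_D$ is block triangular, and
$$\|A_D^{-1}\|\le1+(1+\|W\|)\,\|({\rm Id}+W_{SS})^{-1}\|.$$
In both cases the upper bound follows from a union bound and Proposition 1(iii) with $t=n^{-3/2}2^{-n}$.

For the lower bound, the case $\eta=-1$, $g=1$ is part of Theorem 13. In all other cases $\rho:=g^2(p+(1-p)\eta^2)>1$ for every $p\in(1/2,1)$. Put $m=\lfloor n/\rho\rfloor$. Lemma 9 applies to each pattern of width $m$ with $\lfloor pm\rfloor$ ones, and by symmetry it applies uniformly. By Markov's inequality, for each $\tau>0$, whp
$$N_m(\tau)\ge\tfrac14\binom m{\lfloor pm\rfloor}.$$
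Theorem 8 now gives $K_n\ge e^{(h(p)-o(1))n}$. Let $p\downarrow1/2$. ∎

Without the skip connection, the Jacobians are the matrices $DW$. The comparison of the two architectures in [12] now has a sharp form.

**Corollary 17 (When a Skip Connection Helps).** *Let $\eta\ne0$ and $\varepsilon>0$.*

(i) *If $\varepsilon n_c\le n\le(1-\varepsilon)n_c$, then whp $\kappa({\rm Id}+DW)<\kappa(DW)$ for all patterns simultaneously.*

(ii) *If $(1+\varepsilon)n_c\le n\le n_c/\varepsilon$, then for some $c>0$, whp*
$$\max_D\kappa({\rm Id}+DW)\ge e^{cn}\max_D\kappa(DW).$$

*Proof.* Every pattern satisfies $|\eta|\,\kappa(W)\le\kappa(DW)\le\kappa(W)/|\eta|$. By Proposition 1(ii) and (iii), $\kappa(W)$ tends to infinity and is whp at most $n^2$. Apply Theorem 10. ∎

## 7 Conclusions

A skip connection keeps every region of a Gaussian layer well conditioned up to the width at which the layer stops being injective. Past that width the worst condition number is exponential, and at He initialization it is as large, to exponential order, as the union bound allows. The guarantees of [12] can therefore be pushed beyond the classical sufficient conditions, but not to the weight scales of standard initialization.

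Several questions remain. We have enclosed $\sigma\sqrt{n_c}$ in explicit intervals, but we have not proved that it converges. The exact growth rate is open for absolute value between $g_c$ and $0.726$, and for the other activations between $g_c$ and $g_{\rm He}$. Finally, our results show that badly conditioned regions exist in a single layer. They do not say how often training visits them.
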